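# Limits of Additive Approximation for Scheduling Equal-Cost Fork-Join Graphs to Related Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Sinnen showed that a fork-join task graph with equal processing costs $p$ can be scheduled to related processors in polynomial time with length at most $OPT+p/s_{min}$, where $s_{min}$ is the lowest speed. We ask how far the coefficient of $p/s_{min}$ can be reduced. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no constant below $2/3$ is possible, even when all speeds are within a factor $1+\epsilon$ of each other. Assuming only $\mathrm P\ne\mathrm{NP}$, no constant below $1/2$ is possible. When the incoming communication costs take at most $k$ values, we achieve $1-1/k$. For $k=2$, the problem is strongly NP-hard and the coefficient $1/2$ is optimal under the first assumption. The same bounds hold for the maximum lateness of equal independent tasks, with release times in place of incoming costs.

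## 1 Introduction

Many parallel programs split their work into pieces of equal size, distribute the pieces, and collect the results. Such a program is modelled by a fork-join task graph with equal processing costs. Its tasks differ only in how long their inputs and outputs take to communicate, while the processors may differ in speed.

Wang and Sinnen [1] gave a simple algorithm for this setting. It cuts the time on each processor into slots of one task length and matches tasks to slots. The result exceeds the optimum by at most $p/s_{min}$, the duration of one task on the slowest processor. They also showed that the problem is polynomial when all incoming communication costs are equal.

These slots are laid out without looking at the communication costs, so one might expect a better layout to remove most of the error, especially when the processors are almost identical. We show that, under a standard complexity assumption, no polynomial time algorithm can lower the worst-case guarantee by more than one third. We also show that the polynomial case ends as soon as there is a second incoming cost. With two costs, and under the same assumption, the best possible guarantee is exactly one half of a task duration.

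The lower bounds use the way small differences in speed accumulate. Busy processors drift out of step. With suitable speeds, there are moments when any chosen pair is out of step by a prescribed fraction of a task, while all other processors are nearly aligned. A release time or deadline at such a moment constrains only that pair.

Section 2 defines the problems and lists the results, and Section 3 discusses earlier work. Section 4 proves the general lower bounds. Section 5 treats instances with few incoming costs.

## 2 Problem Definition

### 2.1 Task Graph and System Model

A fork-join graph has a source task, a sink task and $n$ branch tasks. Every task has processing cost $p$. Processor $i$ has speed $s_i$ and runs one task at a time, without interruption, in time $p/s_i$.

Branch task $j$ can start $\gamma_j^{in}$ after the source finishes, and the sink can start only $\gamma_j^{out}$ after $j$ finishes. Either delay is zero if the two tasks share a processor. The objective is the finish time of the sink. We write **FJ** for this problem, $Q|fork\text{-}join,c_{ij},p_j=p|C_{max}$.

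Tasks are listed individually in the input. Times may be rational, since they can be made integral by scaling.

### 2.2 Scheduling with Release Times and Deadlines

We write **RD** for $Q|r_j,p_j=p|L_{max}$. Here the tasks are independent, and task $j$ has a *window* $[r_j,d_j]$. It cannot start before $r_j\ge0$. The *lateness* of a schedule is the maximum over all $j$ of the finish time of $j$ minus $d_j$, and is to be minimised.

An algorithm for either problem has *error $c$* if it runs in polynomial time and always returns a schedule of value at most $OPT+c\cdot p/s_{min}$. Two of our bounds use the following assumption, familiar from the hardness of set cover [2]:
$$\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)}).\tag{H}$$

Throughout, $\epsilon\in(0,1/2)$ is a constant. We fix $\eta\le\min(1/100,\epsilon/30)$ such that $1/\eta$ is a positive even integer. Hidden constants may depend on $\eta$. The bracket $[\mathcal P]$ is 1 if statement $\mathcal P$ holds and 0 otherwise.

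### 2.3 Source and Sink Allocation

Call an RD instance *normal* if $p=1$, all speeds lie in $[1,1+\eta]$, and the largest release time $r^*$ is at least 2. All our reductions produce normal instances. To carry them over to FJ, we force the source and sink onto an extra processor and keep that processor full.

**Proposition 1.** *Given a normal instance with deadlines at most $H$, one can construct an FJ instance and a number $T$, in time polynomial in the instance size and $H$, with the following properties. The speeds lie in $[1,1+2\eta]$, $p=1$, and the set of incoming costs is the set of release times. Moreover:*

1. *If lateness at most $0$ is achievable, then so is length at most $T$.*
2. *For $0\le\delta\le2/3$, if length at most $T+\delta$ is achievable, then so is lateness at most $\delta$.*

*Proof.* Add a processor of speed $s^*=1+2\eta$. Let $T$ be the least multiple of $1/\eta$ with $T\ge\max(H+2,2/\eta)$, so that $s^*T$ is an integer. Task $j$ becomes a branch task with $\gamma_j^{in}=r_j$ and $\gamma_j^{out}=T-2/s^*-d_j$. Add $s^*T-2$ further branch tasks, the *blockers*, with incoming cost $r^*$ and outgoing cost $T+1$.

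For (1), run the source, the blockers and the sink consecutively on the new processor. Delay the given schedule by $1/s^*$.

For (2), the outgoing costs force all blockers onto the sink processor. If its speed were at most $1+\eta$, we would have $s^*T-1\le(1+\eta)(T+2/3)$ and hence $\eta T<2$. So it is the new processor. If the source were elsewhere, the length would be at least $r^*+T-1/s^*>T+1$.

The new processor thus already has load $T$, and it cannot take another task because $1/s^*>2/3$. Every original task $j$ therefore runs on an original processor and pays both delays. It starts no earlier than $r_j+1/s^*$ and finishes by $d_j+\delta+1/s^*$. Shifting back by $1/s^*$ gives the required schedule. ∎

In both instances $p/s_{min}\le1$. Hence an algorithm with error $\delta\le2/3$ for *either* problem distinguishes normal instances of optimal lateness at most 0 from those of optimal lateness above $\delta$. It suffices to prove that this distinction is hard.

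**Table 1.** Summary of results, each valid for FJ and RD. Here $k$ bounds the number of distinct incoming costs or release times. All lower bounds hold with $s_{max}/s_{min}\le1+\epsilon$.

| Case | Result | Assumption | Section |
|---|---|---|---|
| general | error $1$, due to [1] | | |
| general | no error $2/3-\epsilon$ | (H) | 4.2 |
| general | no error $1/2-\epsilon$ | $\mathrm P\ne\mathrm{NP}$ | 4.3 |
| any $k$ | error $1-1/k$ | | 5.1 |
| $k=2$ | no error $1/2-\epsilon$ | (H) | 5.2 |
| $k=2$ | strongly NP-hard | | 5.3 |

## 3 Related Work

RD is polynomial on identical processors [3], and on related processors with a common release time [4]. For fork-join graphs with arbitrary processing costs, there are approximation schemes on identical processors [5] and on related processors with a bounded speed ratio [1]. Their error is proportional to the schedule length. Schemes with error proportional to a single task length exist for load balancing on identical processors [6]. Our bounds exclude such schemes for FJ and RD unless $\mathrm P=\mathrm{NP}$.

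The closest hardness result is by Heeger and Molter [7], who proved $P|r_j,p_j=p|\sum U_j$ NP-hard. As noted in [1], solving FJ exactly is at least as hard as that problem. Their reduction separates choices by time differences that vanish relative to $p$, so it gives no constant bound on the error. From their work we take the idea of storing a choice in the offset of a busy processor, which can only increase over time. Koutecký and Zink [8] encoded numerical data in machine speeds to prove hardness with few job types. We know of no earlier constant lower bound on the error for FJ or RD, nor of a hardness result for RD with a bounded number of release times.

The set family in Lemma 1 is a standard greedy design, as used by Nisan and Wigderson [9]. The algorithm in Section 5.1 refines the slot matching of [1].

We reduce from Independent Set and 3-Dimensional Matching (3DM), which are NP-hard [10]. In 3DM we are given triples over three parts of size $q$ and ask for $q$ triples covering every element. We also use the following gap result [11, 12]. Given a graph $G$ and an integer $K$, it is NP-hard to distinguish $\alpha(G)\ge K$ from $\alpha(G)<K/2$, where $\alpha$ is the independence number.

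## 4 Arbitrary Communications

We say that the *clock* of processor $i$ reads $s_it$ at time $t$. With $p=1$, every task takes one unit on the clock of its processor.

### 4.1 Selecting Processors by Their Speeds

We first choose speeds so that, for each processor, there is a time at which its clock is about $1/6$ past an integer and all other clocks are almost integral.

**Lemma 1.** *Given $m\ge3$, one can compute in time polynomial in $m$ speeds $s_1,\dots,s_m\in[1,1+\eta]$, an integer $L$ with $100\le L\le m^{O(\log\log m)}$, and integers $t_1,\dots,t_m\in[0,\eta L]$, such that for all $i,v$,*
$$s_iL\in\mathbb Z+\tfrac12,\qquad s_it_v\in\mathbb Z+\tfrac16[i=v]+[0,\eta].$$

*Proof.* Let $w=\max(\lceil\log_2m\rceil,1/\eta)$ and $a=4^{1/\eta}$. Consider words of length $w$ over $a$ letters. The fraction that agree with a given word in more than $\eta w$ positions is at most $2^wa^{-\eta w}=2^{-w}$. A greedy search through the $m^{O(1)}$ words thus finds $m$ words, any two of which agree in at most $\eta w$ positions. Numbering the pairs (position, letter) from 1 to $D=aw$ turns them into sets $A_1,\dots,A_m\subseteq\{1,\dots,D\}$ of size $w$, with pairwise intersections of size at most $\eta w$.

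Put $B=6w$, $L=B^{D+2}$, and
$$s_i=1+\frac1{2L}+\sum_{l\in A_i}B^{-l-1},\qquad t_v=\sum_{l'\in A_v}B^{l'}.$$
Then $s_i-1\le1/B\le\eta$, $t_v\le L/B\le\eta L$, and $s_iL\in\mathbb Z+\frac12$. Furthermore,
$$s_it_v=t_v+\frac{t_v}{2L}+\sum_{l\in A_i}\sum_{l'\in A_v}B^{l'-l-1}.$$
The terms with $l'>l$ are integers. Those with $l'=l$ sum to $|A_i\cap A_v|/B$, which is $1/6$ if $i=v$ and at most $\eta/6$ otherwise. Those with $l'<l$ sum to at most $w/(B(B-1))\le\eta/6$. Finally, $t_v/(2L)\le\eta/2$. ∎

### 4.2 A Lower Bound of Two Thirds

The construction has one processor per vertex of a graph, and enough tasks to keep $K$ processors almost constantly busy. Each edge is tested twice, and one of its endpoints must handle each test. To handle an early test, a busy processor must already have idled for about $1/3$. To handle a late test, it must have idled for less than that. It cannot do both, so the busy processors split into two independent sets.

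Let $G$ have vertices $1,\dots,m$ and $E\ge1$ edges, with $m\ge3$, and let $1\le K\le m$. Take the processors of Lemma 1. For an edge $e=\{v,v'\}$, define
$$t_e=2(t_v+t_{v'}),\qquad n_{ie}=2Ls_i-\lfloor s_it_e\rfloor.$$
Then $n_{ie}$ is an integer, $n_{ie}\ge2$, and
$$s_it_e\in\lfloor s_it_e\rfloor+\tfrac13[i\in e]+[0,4\eta].\tag{1}$$

We create $2E$ *batches* of tasks. Batches $1,\dots,E$ are *early*, and batches $E+1,\dots,2E$ are *late*. Every edge owns one batch of each kind. Batch $h$, owned by $e$, has $\sum_in_{ie}-1$ tasks. With $c_h=4Lh$, their common window is
$$\begin{aligned}
&[\,c_h+t_e-4\eta,\ \ c_h+2L+\tfrac13+4\eta\,]&&\text{if the batch is early,}\\
&[\,c_h-\tfrac13-4\eta,\ \ c_h+2L-t_e+4\eta\,]&&\text{if it is late.}
\end{aligned}$$
This window lies in $[c_h-1,c_h+2L+1]$, so different windows are more than one time unit apart.

Let $H=4L(2E+1)$ and $N_i=s_iH$, which is an integer. Add *fillers* with window $[0,H]$ until the total number of tasks is
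$$\sum_iN_i-(m-K).\tag{2}$$
This is possible because the batches contain at most $\frac12\sum_iN_i$ tasks. The instance is normal, and both $H$ and its size are $m^{O(\log\log m)}$.

On the clock of processor $i$, the window of a batch is close to the following *ideal interval*. Here $Z$ is the integer $s_ic_h+\lfloor s_it_e\rfloor$ for an early batch and $s_ic_h$ for a late one.

| Batch | $i\notin e$ | $i\in e$ |
|---|---|---|
| early | $[Z,\ Z+n_{ie}+\frac13]$ | $[Z+\frac13,\ Z+n_{ie}+\frac13]$ |
| late | $[Z-\frac13,\ Z+n_{ie}]$ | $[Z-\frac13,\ Z+n_{ie}-\frac13]$ |

Without the margins $\pm4\eta$, each end of the window would be within $4\eta$ of the ideal one, by (1) and $1\le s_i\le1+\eta$. A margin measures between $4\eta$ and $5\eta$ on the clock. So the window **contains the ideal interval and extends at most $9\eta$ beyond each end**.

**Lemma 2.** *If $\alpha(G)\ge K$, there is a schedule of lateness at most $0$.*

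*Proof.* Let $I$ be an independent set of size $K$. We lay out unit slots on each clock. For $i\in I$, the slots start at $0,1,\dots,N_i-1$. For $i\notin I$, there is one slot for each $\ell=0,\dots,N_i-2$. It starts at $\ell+\frac13$ if $\ell<s_i(c_E+3L)$, and at $\ell+\frac23$ otherwise. The offset thus changes between the early and the late batches.

Slots on a processor do not overlap, they all end by time $H$, and their total number is (2). By the table, the ideal interval of a batch owned by $e$ contains $n_{ie}$ slots of processor $i$, unless $i\in I\cap e$, when it contains $n_{ie}-1$. Since $|I\cap e|\le1$, every batch fits into the slots within its window. The fillers take the remaining slots. ∎

**Lemma 3.** *If there is a schedule of lateness at most $\delta=\frac23-30\eta$, then $\alpha(G)\ge K/2$.*

*Proof.* On every clock the allowed lateness is $s_i\delta\le\frac23-29\eta$. Processor $i$ therefore runs at most $N_i$ tasks. Call it *full* if it runs exactly $N_i$. By (2), at least $K$ processors are full.

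On the clock of a full processor, write the start times in order as $\ell+\lambda_\ell$, for $\ell=0,\dots,N_i-1$. These *lags* satisfy
$$0\le\lambda_0\le\lambda_1\le\dots\le\lambda_{N_i-1}\le\tfrac23-29\eta.\tag{3}$$
In particular, the lag of a task is the fractional part of its start time on the clock.

Consider a batch owned by $e$. On clock $i$, its tasks lie in an interval of length at most
$$n_{ie}+\tfrac13+18\eta+\tfrac23-29\eta<n_{ie}+1.$$
So processor $i$ runs at most $n_{ie}$ of them. The batch has $\sum_in_{ie}-1$ tasks, so only one processor falls short of its bound. Hence some endpoint $i\in e$ runs exactly $n_{ie}$ tasks of the batch. We say that such an endpoint *covers* the batch.

Suppose that a full processor covers an early batch. Its first task of that batch starts on its clock in $[Z+\frac13-9\eta,\ Z+1-20\eta]$. This task has lag at least $\frac13-9\eta$.

Suppose instead that it covers a late batch. Its first task of that batch starts in $[Z-\frac13-9\eta,\ Z+\frac13-20\eta]$. A start before $Z$ would give a lag of at least $\frac23-9\eta$, which (3) excludes. So this task has lag at most $\frac13-20\eta$.

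All early batch tasks precede all late ones, and lags do not decrease. Thus no full processor covers batches of both kinds. The processors that cover no early batch form an independent set, since each edge has an endpoint covering its early batch. The same is true of those that cover no late batch. These two sets together contain all full processors, so one of them has size at least $K/2$. ∎

**Theorem 1.** *Assuming (H), neither FJ nor RD has an algorithm with error $2/3-\epsilon$, even when $s_{max}/s_{min}\le1+\epsilon$.*

*Proof.* We have $2/3-\epsilon\le2/3-30\eta$. By Lemmas 2 and 3 and Proposition 1, such an algorithm would distinguish $\alpha(G)\ge K$ from $\alpha(G)<K/2$ in time $m^{O(\log\log m)}$. This contradicts (H). ∎

For RD, the optimum can thus be found when $s_{max}/s_{min}=1$ [3], while under (H) any fixed larger bound on the ratio forces error at least $2/3$.

### 4.3 A Polynomial Reduction for One Half

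Assumption (H) is needed above only because $L$ is slightly superpolynomial. We now keep the time horizon polynomial by reading the speeds one digit at a time and realigning the processors after each digit. This gives a smaller constant under a weaker assumption.

Take a 3DM instance with $m\ge q$ triples. By adding disjoint triples on new elements, assume $q=2^d$ with $d\ge1$. Name the elements of each part by $\{0,1\}^d$, so that a triple is a vector $u\in\{0,1\}^{3d}$ with three blocks. Let $B=1/\eta$, and give triple $u$ a processor of speed
$$s_u=1+\tfrac12\sum_{l=1}^{3d}u_lB^{-l}\in[1,1+\eta].$$

Run a cyclic Gray code on each block in turn. This gives vectors $y_0=0,y_1,\dots,y_{3q}$ in $\{0,1\}^{3d}$. Each is zero outside one block, every such vector occurs, and $y_h$ differs from $y_{h-1}$ in a single coordinate $l_h$. Let $\Delta_h=B^{l_h}+\eta$, $a_0=0$ and $a_h=a_{h-1}+\Delta_h$. Define the integers
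$$g_{uh}=2B^{l_h}+\sum_{l\le l_h}u_lB^{l_h-l}.$$
The difference $2s_u\Delta_h-g_{uh}$ is $2s_u\eta$ plus a term in $[0,1/(B-1)]$. Since $B$ is even, we obtain
$$g_{uh}\equiv u_{l_h}\pmod 2,\qquad g_{uh}+2\eta\le2s_u\Delta_h\le g_{uh}+4\eta.\tag{4}$$

Let $O_h$ be the set of triples $u$ with $\langle u,y_h\rangle$ odd. Put $K_h=q$ if $y_h=0$, and $K_h=|O_h|$ otherwise. There are two kinds of task.

- For each $h\ge0$, there are $m$ *markers* of step $h$. Of these, $K_h$ have type 1 and the others have type 0. A marker of type $z$ has window $[a_h+z/2,\ a_h+z/2+1]$.
- For each $h\ge1$, there are $F_h$ *fillers* of step $h$, with window $[a_{h-1},\ a_h+1/2]$, where
$$2(F_h+m)=\sum_ug_{uh}+K_h-K_{h-1}.\tag{5}$$

As $q$ is even, $K_h\equiv\sum_u\langle u,y_h\rangle\pmod2$ for all $h$. The right side of (5) is therefore even by (4). Since $g_{uh}\ge2B$, the number $F_h$ is a positive integer. The instance is normal, and its size and deadlines are polynomial because $B^{3d}=q^{O(1)}$.

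**Theorem 2.** *Unless $\mathrm P=\mathrm{NP}$, neither FJ nor RD has an algorithm with error $1/2-\epsilon$, even when $s_{max}/s_{min}\le1+\epsilon$.*

*Proof.* Suppose that $X$ is a perfect matching. Let $z_{uh}=([u\in X]+\langle u,y_h\rangle)\bmod2$. If $y_h\ne0$, exactly half of $X$ lies in $O_h$. It follows that $\sum_uz_{uh}=K_h$ for every $h$.

Processor $u$ starts a marker of step $h$ and type $z_{uh}$ at its release time. Between its markers of steps $h-1$ and $h$ it runs $f_{uh}$ fillers of step $h$, where
$$2(f_{uh}+1)=g_{uh}+z_{uh}-z_{u,h-1}.\tag{6}$$
These numbers are positive integers by (4), and they sum to $F_h$ by (5). The tasks fit, because twice the clock distance between the two marker starts is
$$2s_u\Delta_h+s_u(z_{uh}-z_{u,h-1})\ge g_{uh}+2\eta+(z_{uh}-z_{u,h-1})-\eta\ge2(f_{uh}+1).$$
So the lateness is at most 0.

Conversely, take a schedule of lateness at most $\delta=\frac12-5\eta$. Two tasks on one processor need time at least $2-2\eta>\frac32+\delta$, so they cannot both lie in $[a_h,a_h+\frac32+\delta]$. Hence each processor runs exactly one marker of each step. For the same reason, its fillers of step $h$ lie between its markers of steps $h-1$ and $h$.

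Let $z_{uh}$ now be the type of the marker of step $h$ on processor $u$, and $f_{uh}$ its number of fillers of step $h$. Counting from the release time of one marker to the latest finish of the next gives
$$2(f_{uh}+2)\le2s_u\Delta_h+s_u(z_{uh}-z_{u,h-1}+3-10\eta)\le g_{uh}+z_{uh}-z_{u,h-1}+3-2\eta.$$
The second inequality uses (4) and the fact that the factor multiplying $s_u$ in the last term lies in $[0,4]$. By integrality, the left side of (6) is at most its right side. Summing over $u$ and using (5) shows that (6) holds with equality for every $u$.

Reducing (6) modulo 2 gives $z_{uh}\equiv z_{u0}+\langle u,y_h\rangle$. Let $X=\{u:z_{u0}=1\}$, so that $|X|=q$. For $y_h\ne0$, counting markers of type 1 gives
$$|O_h|=|O_h\setminus X|+|X\setminus O_h|,$$
and so $|X\cap O_h|=|X\setminus O_h|$.

Fix a part, and let $\mu(x)$ count the triples of $X$ that use its element $x$. We have shown that $\sum_x\mu(x)(-1)^{\langle x,y\rangle}=0$ for every nonzero $y\in\{0,1\}^d$, and that $\sum_x\mu(x)=2^d$. Fourier inversion gives $\mu(x)=1$ for all $x$. Thus $X$ is a perfect matching, and Proposition 1 completes the proof. ∎

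## 5 Partially Equal Communications

### 5.1 Approximation Algorithm for $k$ Incoming Costs

We use the matching approach of [1], but choose the position of the slots on each processor according to the incoming costs. Try every allocation of the source and sink. For a given allocation, start the source at time 0, let $t_0$ be its finish time, and write $\tau_i=p/s_i$.

On the source processor, create slots starting at $t_0+\ell\tau_i$ for $0\le\ell<n$.

On any other processor $i$, the incoming costs modulo $\tau_i$ form at most $k$ points on a circle of length $\tau_i$. Some point $\phi_i$ is followed by an empty arc of length at least $\tau_i/k$. Rounding any incoming cost up to $\phi_i+\tau_i\mathbb Z$ therefore adds at most $(1-1/k)\tau_i$. For each incoming cost $\gamma$ and each $0\le\ell<n$, round $t_0+\gamma+\ell\tau_i$ up to $t_0+\phi_i+\tau_i\mathbb Z$. Create one slot for each distinct result.

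Join task $j$ to the slot starting at $\sigma$ on processor $i$ if $i$ is the source processor or $\sigma\ge t_0+\gamma_j^{in}$. The edge has weight $\sigma+\tau_i+\gamma_j^{out}$, with the last term omitted on the sink processor. Find a matching of all branch tasks that minimises the largest weight, and start the sink at that value. Return the best schedule over all allocations.

**Theorem 3.** *FJ with at most $k$ distinct incoming costs, and RD with at most $k$ distinct release times, have algorithms with error $1-1/k$. The speeds are arbitrary, and $k$ may be part of the input.*

*Proof.* There are at most $kn$ slots per processor, and the matching is found by a search over the edge weights. So the running time is polynomial. Slots on one processor do not overlap, so every matching of all branch tasks gives a valid schedule.

Take an optimal schedule in which each task starts as early as its processor order allows, and consider its source and sink allocation. Branch tasks on the source processor already occupy slots. On another processor $i$, each starts at a time $t_0+\gamma+\ell\tau_i$ of the form above. Rounding moves it to a slot at most $(1-1/k)\tau_i$ later. Start times at least $\tau_i$ apart go to different slots. This gives a matching that delays the sink by at most $(1-1/k)p/s_{min}$.

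For RD, omit the source and sink, put $t_0=0$, use release times as incoming costs, and use weights $\sigma+\tau_i-d_j$. ∎

### 5.2 A Matching Lower Bound for Two Incoming Costs

Suppose that the release times are $0$ and $r$, and that every clock reads an integer plus $1/2$ at time $r$. A processor can work straight through $r$, or it can idle for half a task and restart at $r$. A shortage of tasks released at 0 forces some processors to idle. The deadlines control which of them can do so together.

**Lemma 4.** *Let $s_1,\dots,s_m\in[1,1+\eta]$ and $r\ge2$ satisfy $s_ir\in\mathbb Z+\frac12$. Let $r=b_0,b_1,\dots,b_R$ increase in steps of at least 2. Let $\delta\ge0$, and suppose that $\lfloor2s_i(b_h+\delta)\rfloor=\lfloor2s_ib_h\rfloor$ for all $i$ and all $h\ge1$. Put*
$$S_h=\{i:\lfloor2s_ib_h\rfloor\text{ is even}\}.$$
*For any integers $K,\beta_1,\dots,\beta_R\in[0,m]$, one can construct a normal instance with $O(mb_R)$ tasks, release times $0$ and $r$, and deadlines at most $b_R+2$, such that:*

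1. *If some set $X$ of $K$ processors has $|X\cap S_h|\le\beta_h$ for all $h\ge1$, then lateness at most $0$ is achievable.*
2. *If lateness at most $\delta$ is achievable, then there are integers $x_i\ge0$ with $\sum_ix_i\ge K$ and $\sum_{i\in S_h}x_i\le\beta_h$ for all $h\ge1$.*

*Proof.* Let
$$D_0=\sum_i\lceil s_ir\rceil-K,\qquad D_h=\sum_i\lfloor s_ib_h\rfloor-\beta_h\quad(h\ge1).$$
The spacing of the $b_h$ gives $0\le D_0\le D_1\le\dots\le D_R$. Create $D_0$ tasks with window $[0,b_1]$, and $D_h-D_{h-1}$ tasks with window $[r,b_h]$ for each $h\ge1$. One more task with window $[r,b_R+2]$ ensures that release time $r$ occurs. It can always run last, and we ignore it below.

For (1), each processor outside $X$ has consecutive slots from time 0. Each $i\in X$ has $\lfloor s_ir\rfloor$ consecutive slots from time 0, and then consecutive slots from time $r$. Exactly $D_0$ slots start before $r$. They end before $b_1$, and receive the tasks released at 0.

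By time $b_h$, a processor outside $X$ completes $\lfloor s_ib_h\rfloor$ slots. A processor in $X$ completes $\lfloor s_ib_h-\frac12\rfloor=\lfloor s_ib_h\rfloor-[i\in S_h]$ slots. So at least $D_h$ slots end by $b_h$. Assigning the other tasks in deadline order to the other slots in finishing order meets all deadlines.

For (2), define $x_i\ge0$ so that processor $i$ starts $\lceil s_ir\rceil-x_i$ tasks before $r$. Only $D_0$ tasks are available before $r$, so $\sum_ix_i\ge K$.

We claim that processor $i$ completes at most $\lfloor s_ib_h\rfloor-x_i[i\in S_h]$ tasks by time $b_h+\delta$. If $x_i=0$, this holds because $\lfloor s_i(b_h+\delta)\rfloor=\lfloor s_ib_h\rfloor$. If $x_i\ge1$, the number is at most
$$\begin{aligned}
\lceil s_ir\rceil-x_i+\lfloor s_i(b_h+\delta-r)\rfloor&=\lfloor s_i(b_h+\delta)+\tfrac12\rfloor-x_i\\
&=\lfloor s_ib_h\rfloor+[i\notin S_h]-x_i,
\end{aligned}$$
which again proves the claim. Since $D_h$ tasks must be complete by $b_h+\delta$, summing over $i$ gives $\sum_{i\in S_h}x_i\le\beta_h$. ∎

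**Theorem 4.** *Assuming (H), neither FJ with two distinct incoming costs nor RD with two distinct release times has an algorithm with error $1/2-\epsilon$, even when $s_{max}/s_{min}\le1+\epsilon$. Thus, under (H), the constant in Theorem 3 is optimal for $k=2$.*

*Proof.* Take an Independent Set instance $(G,K)$ with $m\ge3$ vertices, no isolated vertex, $K\le m$, and edges $e_1,\dots,e_R$. Use the speeds of Lemma 1, and set $r=L$, $\delta=\frac12-9\eta$ and $\beta_h=1$. For $e_h=\{v,v'\}$, let
$$b_h=2Lh+3(t_v+t_{v'})+\tfrac12.$$
These times have the spacing that Lemma 4 requires.

The fractional part of $s_ib_h$ lies in $[0,7\eta]$ if $i\in e_h$, and in $[\frac12,\frac12+7\eta]$ otherwise. Adding $s_i\delta\le\frac12-8\eta$ does not reach the next multiple of $\frac12$. So Lemma 4 applies with $S_h=e_h$.

An independent set of size $K$ gives lateness at most 0. Conversely, lateness at most $\delta$ gives integers $x_i\ge0$ of total at least $K$ whose sum over each edge is at most 1. As no vertex is isolated, they are the indicator of an independent set. The construction takes time $m^{O(\log\log m)}$, and Proposition 1 carries it over to FJ with the same two incoming costs. ∎

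### 5.3 Exact Scheduling with Two Incoming Costs

When $\delta=0$, the clocks need not be aligned at the deadlines, and polynomially bounded numbers are enough.

**Theorem 5.** *FJ with two distinct incoming costs and RD with two distinct release times are strongly NP-hard, even when $s_{max}/s_{min}\le1+\epsilon$.*

*Proof.* Take a 3DM instance with at least $q$ triples $u\in\{0,\dots,q-1\}^3$, padded so that $q\ge1/\eta$. Let $B=2q$ and $r=B^8$. Give triple $u$ a processor of speed
$$s_u=1+\frac1{2r}+\sum_{c=1}^3u_cB^{-2c-1}.$$
Then $s_ur\in\mathbb Z+\frac12$ and $s_u-1\le B^{-2}\le\eta$.

Consider a time $b=2rh+B^{2c}+y/B$, for integers $h\ge1$, $1\le c\le3$ and $0\le y<B$. Modulo 1, the product $s_ub$ equals $(u_c+y)/B$ plus the three terms
$$\frac{B^{2c}}{2r},\qquad\sum_{c'>c}u_{c'}B^{2(c-c')-1},\qquad\frac{(s_u-1)y}B.$$
Each lies in $[0,B^{-2}]$, so their sum is below $1/B$. Hence $\lfloor2s_ub\rfloor$ is even exactly when $(u_c+y)\bmod2q<q$.

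For each $c$ and each $t=1,\dots,q$, use two such times:

- The choice $y=q-t$ gives the set $\{u:u_c<t\}$, to which we assign the bound $\beta=t$.
- The choice $y=2q-t$ gives the set $\{u:u_c\ge t\}$, to which we assign the bound $\beta=q-t$.

Number these choices by $h=1,\dots,6q$, and apply Lemma 4 with $K=q$ and $\delta=0$.

A perfect matching satisfies all the bounds. Conversely, let integers $x_u\ge0$ of total at least $q$ satisfy them. Each pair of sets is complementary and its bounds sum to $q$, so all bounds hold with equality. Subtracting the equalities for consecutive values of $t$ shows that the triples using any given element have total weight 1. So $x$ is the indicator of a perfect matching.

All input numbers, including those from Proposition 1, are polynomially bounded and have a polynomially bounded common denominator. The hardness is therefore strong. ∎

## 6 Conclusion

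Under (H), the best coefficient of $p/s_{min}$ achievable in polynomial time lies between $2/3$ and the value $1$ of Wang and Sinnen, even for almost identical processors. With one incoming cost the problem is polynomial. With two it is strongly NP-hard, and under (H) the best coefficient is exactly $1/2$.

We have not determined the best coefficient in general, nor for any fixed $k\ge3$, where under (H) it lies between $1/2$ and $1-1/k$. It also remains open whether Theorems 1 and 4 hold assuming only $\mathrm P\ne\mathrm{NP}$.

## References

1. H. Wang, O. Sinnen. Scheduling fork-join task graphs to heterogeneous processors. arXiv:2305.17556, 2023.
2. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45(4), 1998.
3. B. Simons. Multiprocessor scheduling of unit-time jobs with arbitrary release times and deadlines. *SIAM J. Comput.* 12(2), 1983.
4. M. I. Dessouky, B. J. Lageweg, J. K. Lenstra, S. L. van de Velde. Scheduling identical jobs on uniform parallel machines. *Statistica Neerlandica* 44(3), 1990.
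5. K. Jansen, O. Sinnen, H. Wang. An EPTAS for scheduling fork-join graphs with communication delay. *Theoret. Comput. Sci.* 861, 2021.
6. M. Buchem, L. Rohwedder, T. Vredeveld, A. Wiese. Additive approximation schemes for load balancing problems. arXiv:2007.09333, 2020.
7. K. Heeger, H. Molter. Minimizing the number of tardy jobs with uniform processing times on parallel machines. arXiv:2404.14208, 2024.
8. M. Koutecký, J. Zink. Complexity of scheduling few types of jobs on related and unrelated machines. arXiv:2009.11840, 2020.
9. N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.* 49(2), 1994.
10. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
11. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43(2), 1996.
12. S. Arora, S. Safra. Probabilistic checking of proofs: a new characterization of NP. *J. ACM* 45(1), 1998.
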